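# Near-Optimal Staggered Rollouts with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a staggered rollout, each of $N$ units starts an irreversible treatment at a date chosen by the experimenter. Xiong, Athey, Bayati and Imbens showed that stratification brings the variance of the treatment effect estimator within a factor $1+O(1/N^2)$ of the optimum, provided the covariates take finitely many values. We remove this condition. For every covariate matrix and every number of periods, an efficient randomized algorithm attains the factor $1+O(N^{-1}\sum_i h_i^2)$, where $h_i$ is the leverage of unit $i$ and the implied constant is absolute. The rate $1+O(1/N^2)$ therefore holds for every covariate distribution with finite fourth moments. Bounds that depend on the largest leverage, including the one implied by the recent Euclidean Steinitz theorem, give this rate only for bounded covariates. Our bound equals the integrality gap of stratified problems up to a constant factor, and improving it by an arbitrarily large constant factor is NP-hard. We extend the guarantee to carryover effects.

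*Key words:* Experimental Design, Staggered Rollouts, Covariate Balance, Leverage, Discrepancy

## 1. Introduction

Many interventions can be switched on but not off. An experimenter who studies one on $N$ units over $T$ periods chooses only a starting date for each unit, and with few units this choice matters greatly for precision. Xiong, Athey, Bayati and Imbens (2019, 2024), henceforth XABI, formulated the choice as an integer program. They proved that a linear rollout, rounded inside each covariate stratum, has variance at most $1+O(1/N^2)$ times the optimum. The proof needs large strata, so a single continuous covariate voids it. For that case they suggest clustering and local search, without a guarantee.

In this paper, we give a guarantee for all covariates. Let $h_1,\dots,h_N$ be the leverages of the units in a regression on the covariates and an intercept, and let $d=\sum_i h_i$ be the rank of that regression. Our results are stated in terms of

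$$\Delta=\frac1N\sum_{i=1}^N h_i^2,\qquad\text{which satisfies}\qquad \frac{d^2}{N^2}\le\Delta\le\frac{d\max_i h_i}{N}.$$

The problem has two difficulties. First, the treated sets are nested, so they cannot be balanced one period at a time. Second, when unit $i$ starts treatment, the covariate imbalance jumps by a vector of squared length $h_i$. To pay $h_i^2$ rather than $h_i$, the design must cancel that jump within a fraction of about $h_i$ of the experiment, and it may do so only by moving the starting dates of other units.

Our first contribution is an algorithm whose variance is $1+O(\Delta)$ times the optimum, uniformly in $T$ and $d$. Table 1 compares it with what was available. Our second contribution is to show that $\Delta$ is the right quantity, through an exact solution of stratified problems and a matching hardness result.

| Method | Covariates | Order of the bound on excess variance | One continuous covariate, $\Pr(\lvert X\rvert>x)\asymp x^{-a}$, $a>4$ |
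|---|---|---|---|
| Independent randomization | any | $d/N$ | $N^{-1}$ |
| Stratification (XABI) | discrete | see Remark 1 | no bound |
| Euclidean Steinitz theorem with Lemma 1 | any | $d\max_i h_i/N$ | $N^{-2+2/a}$ |
| Theorem 1 | any | $\Delta$ | $N^{-2}$ |

**Table 1** Bounds on the ratio of the variance to the optimal variance, minus one.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the algorithms. The appendices contain all proofs.

### 1.1. Related Literature

The closest work is XABI, whose theorem numbers we quote from the preprint. Optimal allocations for stepped wedge trials without covariates are derived by Lawrie et al. (2015) and Li et al. (2018). Covariate balance in a single assignment is studied by Kallus (2018), Bhat et al. (2020) and Harshaw et al. (2024). A rollout requires balance along a whole chain of nested sets.

This requirement links our problem to the Steinitz problem of ordering vectors so that all partial sums are small. After work by Banaszczyk (2012) and Dutta et al. (2026), a preprint of OpenAI (2026) establishes the optimal Euclidean bound, $O(\sqrt d)$ times the largest norm. Inserting it into our Lemma 1 gives the third row of Table 1. The vector balancing bounds of Harshaw et al. (2024) and Ercan (2026) also scale with the largest norm. We control the mean square of the partial sums, not their maximum. In return, we replace $d\max_i h_i$ by $\sum_i h_i^2$, which can be much smaller than even $\max_i h_i$.

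The sum of squared leverages is suggested by a theorem of Ball and Prodromou (2009). They show that for every orthogonal projection $H$ there is a random $x\in[-1,1]^N$ with $Hx=0$ and $\mathbb E\,xx^\top\succeq I-H$. Rounding $x$ independently gives signs $\epsilon$ with $\mathbb E\|H\epsilon\|^2\le\sum_iH_{ii}^2$. This is the existence part of Theorem 1 for $T=2$, with constant 1. We know of no earlier bound of this form for nested sets.

Our rounding step uses known tools: the floating variables of Bárány and Grinberg (1981), and the sub-isotropic walks of Bansal and Garg (2017) and Bansal (2019). Lemma 2 and the potential function in Lemma 3(b) come from the latter two papers. The main new ingredient is Algorithm 2, in which units of low leverage absorb the rounding error of units of high leverage. Our hardness proof follows Charikar et al. (2011) in reducing from set splitting.

## 2. Model and Problem Statement

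### 2.1. Data Model

We use the model of XABI, with $T\ge2$.

**Assumption 1 (Outcomes).** With $z_{it}=1$ for treatment and $z_{it}=-1$ for control,

$$Y_{it}=\alpha_i+\beta_t+X_i^\top\theta_t+\tau z_{it}+u_i^\top v_t+\varepsilon_{it}.$$

The parameters $\alpha_i,\beta_t,\theta_t,\tau$ are fixed and unknown. The variables $\varepsilon_{it}$ and the coordinates of the $v_t$ are uncorrelated, have mean zero and variance $\sigma^2$, and are independent of the design.

**Assumption 2 (Irreversibility).** Every design $Z=[z_{it}]$ satisfies $z_{it}\le z_{i,t+1}$.

The matrices $X\in\mathbb R^{N\times r}$ and $U\in\mathbb R^{N\times k}$, with rows $X_i^\top$ and $u_i^\top$, are arbitrary, and $r$ or $k$ may be zero. A general covariance for $v_t$ can be absorbed into $U$. As in XABI's Theorem 3, the designer knows $U$; Section 3.3 drops this.

Let $H$ be the orthogonal projection onto the column space of $[\mathbf 1,X,U]$. We write $d$ for its rank and $h_i=H_{ii}\in[1/N,1]$ for the leverages.

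### 2.2. Objective

Let $\hat\tau$ be the generalized least squares estimator. Write its variance given $Z$ as $\operatorname{Var}_Z(\hat\tau)=\sigma^2/\mathcal I(Z)$, and let $Z^*$ minimize it. Define

$$\mathcal I_0=\frac{N(T^2-1)}{3T},\qquad \mathcal L(Z)=1-\frac{\mathcal I(Z)}{\mathcal I_0}.$$

Here $\mathcal I_0$ is the information of the fractional linear rollout, and we call $\mathcal L(Z)$ the *loss*. (The proofs of XABI's Theorems 2 and 4 use $N(4T^2-1)/(3T)$ for $\mathcal I_0$. The discrepancy comes from a dropped additive term and affects only their constants.)

Our designs come from *ranks* $\xi_i\in(0,1]$, by the rule that $z_{it}=1$ exactly when $\xi_i\le t/T$. Let $D(s)\in\mathbb R^N$ have entries $\mathbb 1\{\xi_i\le s\}-s$.

**Lemma 1.** *Let $\omega_t=2t/T-1$, $P=I_T-\mathbf 1\mathbf 1^\top/T$ and $R=(Z-\mathbf 1\omega^\top)P$. Every design satisfies*

$$0\le\mathcal L(Z)\le\|HR\|_F^2/\mathcal I_0,$$

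*with equality on the right if $k=0$. If $Z$ comes from ranks, then*

$$\frac{\|HR\|_F^2}{\mathcal I_0}\le\frac{12}{N(T-1)}\sum_{t=1}^{T-1}\|HD(t/T)\|^2.\tag{1}$$

In particular, $\operatorname{Var}_Z(\hat\tau)\le\operatorname{Var}_{Z^*}(\hat\tau)/(1-\mathcal L(Z))$.

## 3. Results

### 3.1. Near-Optimal Solutions for Arbitrary Covariates

We call an algorithm *efficient* if it uses an expected number of steps polynomial in $N$, $T$ and $r+k$. A step is a real arithmetic operation, a random draw, a spectral decomposition, or a semidefinite feasibility problem of order at most $N$. We treat these steps as exact.

**Theorem 1 (Arbitrary Covariates).** *There is an absolute constant $C$ such that the following holds under Assumptions 1–2, for all $N$, $T$, $X$ and $U$. Algorithm 2 is efficient, and the design obtained from its ranks satisfies $\Pr(z_{it}=1)=t/T$ and*

$$\mathbb E\,\mathcal L(Z)\le C\Delta .$$

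*If $2C\Delta<1$, then at most two runs in expectation produce a design with*

$$\operatorname{Var}_Z(\hat\tau)\le\frac{1}{1-2C\Delta}\operatorname{Var}_{Z^*}(\hat\tau).$$

**Corollary 1.** *Suppose the vectors $x_i=(1,X_i^\top,u_i^\top)^\top$ are drawn independently from a fixed distribution with finite fourth moments and $\Omega=\mathbb E\,x_1x_1^\top\succ0$. Then $N^2\Delta\to\mathbb E(x_1^\top\Omega^{-1}x_1)^2$ almost surely. The variance ratio in Theorem 1 is thus $1+O(1/N^2)$, uniformly in $T$.*

**Remark 1.** Theorem 1 also improves the discrete case. Take $k=0$, with centered covariates scaled so that $X^\top X=NI$. Suppose there are $G$ strata, the smallest of size $N_{\min}$. The excess variance in XABI's Theorem 4 has order

$$\Delta'=\Big(1+\sum_j\max_iX_{ij}^2\Big)\Big/N_{\min}^2 .$$

Since $h_i=(1+\|X_i\|^2)/N$, $N\ge GN_{\min}$ and $d\le G$, we have $\Delta\le(d/G^2)\Delta'\le\Delta'/G$. For $r$ binary covariates in a balanced factorial layout, $\Delta'=(r+1)4^r/N^2$ and $\Delta=(r+1)^2/N^2$.

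**Remark 2.** A unit that is always treated contributes the same information as one that is never treated. Switching each always-treated unit to never-treated with probability $1/2$ gives XABI's treatment probabilities $(2t-1)/(2T)$ at no cost.

#### 3.1.1. Overview of the Proof of Theorem 1

By (1), the theorem reduces to the following statement.

**Proposition 1 (Balanced Ranks).** *There is an absolute constant $C_0$ such that, for any finite set of levels $\mathcal S\subset[0,1]$, Algorithm 2 returns ranks with*

$$\Pr(\xi_i\le s)=s,\qquad \mathbb E\|HD(s)\|^2\le C_0\sum_i h_i^2\qquad\text{for all }i\text{ and all }s\in\mathcal S .$$

We group units by leverage and assign the groups in decreasing order. Consider the group with leverage near $\lambda$. The later units span the covariate space well, except for a subspace of dimension at most $2\sum_{h_i>\lambda/2}h_i$. Inside this subspace the group balances itself, at cost $\lambda$ per dimension. Outside it, we cancel the group's error by perturbing the rank distributions of the later units.

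Exact cancellation would require negative probabilities. We therefore smooth the perturbation at scale $\lambda$, which costs $O(\lambda h_i)$ for each unit $i$ in the group. Summed over groups, both costs are $O(\sum_ih_i^2)$. Appendices B and C give the details.

### 3.2. Integrality Gap and Hardness

For stratified problems, the integer program has an exact solution.

**Theorem 2 (Exact Optimum for Strata).** *Let $k=0$, and suppose $[\mathbf 1,X]$ has the same column space as the indicators of a partition into strata of sizes $N_1,\dots,N_d$. Then treating $\lfloor N_gt/T\rfloor$ units of stratum $g$ in period $t$ is optimal, and*

$$\mathcal L(Z^*)=\frac1N\sum_{g=1}^d\frac1{N_g}\cdot\frac{T^2-\gcd(N_g,T)^2}{T^2-1}.$$

*If every $N_g$ is coprime to $T$, then $\mathcal L(Z^*)=\Delta$.*

So for every $T$ and $d$, the loss bound in Theorem 1 is sharp up to the constant, even when the leverages are very unequal. This leaves open whether an algorithm could do better against $Z^*$ than against $\mathcal I_0$. In the worst case it cannot.

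**Theorem 3 (Hardness).** *There is an absolute constant $c>0$ such that the following holds for every $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, with probability at least $1/2$ on every instance, a design with*

$$\operatorname{Var}_Z(\hat\tau)\le(1+c\Delta)\operatorname{Var}_{Z^*}(\hat\tau).$$

*This remains true for instances with $T=2$, $k=0$, $d\le N^\delta$ and $\Delta\le12d^2/N^2$.*

### 3.3. Latent Covariates Unknown to the Designer

If $U$ is unknown when the design is chosen, a loss of order $k/N$ is unavoidable, and the simpler Algorithm 1 applies. Let $H_X$ project onto the column space of $[\mathbf 1,X]$. Let $\Lambda_X$ be the largest value of $\sum_{i\in B}(H_X)_{ii}$ over sets $B$ of units whose vectors $(1,X_i)$ are linearly independent.

**Proposition 2.** *Run Algorithm 1 with levels $t/T$, with $p_i(s)=s$, and with the columns of $H_X$ as its vectors. Then $\mathbb E\,\mathcal L(Z)\le(12\Lambda_X+2k)/N$ for every $U$. Conversely, if $1\le k\le N-\operatorname{rank}H_X$, every randomized design that does not depend on $U$ has $\sup_U\mathbb E\,\mathcal L(Z)\ge k/N$.*

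### 3.4. Extension to Carryover Effects

Replace $\tau z_{it}$ by $\tau_1z_{it}+\dots+\tau_{\ell+1}z_{i,t-\ell}$, and use the outcomes of the last $m=T-\ell\ge2$ periods. Write $\sigma^2M(Z)^{-1}$ for the covariance matrix of the estimated effects. XABI's Theorem 5 maximizes $\operatorname{tr}M(Z)$ as a surrogate for minimizing $\operatorname{tr}M(Z)^{-1}$, and it assumes that $T$ is at least of order $\ell^2$. We treat both criteria for all $T\ge\ell+2$.

For a unit that starts at $a\in\{1,\dots,T+1\}$, let $B_a\in\mathbb R^{m\times(\ell+1)}$ be its matrix of treatment regressors, with each column centered. For a distribution $\pi$ of starting dates, put

$$\bar B=\sum_a\pi_aB_a,\qquad \bar M(\pi)=\sum_a\pi_a(B_a-\bar B)^\top(B_a-\bar B).$$

The map $\bar M$ is matrix concave, so optimizing either criterion over $\pi$ is a convex program that does not involve the covariates. Given $\pi$, run Algorithm 2 with levels $s_t=\pi_1+\dots+\pi_t$, and set $z_{it}=1$ exactly when $\xi_i\le s_t$.

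**Theorem 4 (Carryover Effects).** *Let $X$ and $U$ be arbitrary.*

*(a) If $\pi$ maximizes $\operatorname{tr}\bar M(\pi)$, then*

$$\mathbb E\operatorname{tr}M(Z)\ge\Big(1-16C_0\frac{T}{T-\ell}\Delta\Big)\max_{Z'}\operatorname{tr}M(Z').$$

*(b) There is a constant $C_T$, depending only on $T$, with the following property. If $\pi$ minimizes $\operatorname{tr}\bar M(\pi)^{-1}$ and $C_T\Delta<1$, then with probability at least $1/2$,*

$$\operatorname{tr}M(Z)^{-1}\le(1+C_T\Delta)\min_{Z'}\operatorname{tr}M(Z')^{-1}.$$

## 4. Algorithms

### 4.1. Balancing One Group of Units

Algorithm 1 keeps a distribution $\mu_i$ for each rank and sweeps through the levels. At level $s$, it decides the event $\{\xi_i\le s\}$ for all but a few units, by random moves that preserve a weighted sum of their vectors.

**Algorithm 1: Sweep**

*Inputs:* A finite set $\mathcal S\subset[0,1]$ containing $0$ and $1$. For each of at most $N$ units, a vector $w_i$ and a strictly increasing function $p_i$ on $\mathcal S$ with $p_i(0)=0$ and $p_i(1)=1$.

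1. Let $\mu_i$ be the law on $\mathcal S$ with distribution function $p_i$.
2. For each $s\in\mathcal S\cap(0,1)$ in increasing order, repeat the following.
   - (a) Put $x_i=\mu_i([0,s])$ and $F=\{i:0<x_i<1\}$. Find a nonzero $\Sigma\succeq0$ indexed by $F$, with $\Sigma\preceq2\operatorname{diag}\Sigma$ and range contained in $\{y:\sum_{i\in F}y_iw_i/(1-p_i(s))=0\}$. If there is none, go to the next level.
   - (b) Write $\Sigma=\sum_je_je_j^\top$ with nonzero vectors $e_j$. Let $\delta_j$ be the largest number such that $\delta_j\|e_j\|_1\le1$ and both $x\pm\delta_je_j$ have entries in $[0,1]$. Choose $j$ with probability proportional to $\delta_j^{-2}$, and put $y=\pm\delta_je_j$ with a fair sign.
   - (c) For $i\in F$, rescale $\mu_i$ on $[0,s]$ to have mass $x_i+y_i$, and on $(s,1]$ to have mass $1-x_i-y_i$.
3. One unit at a time, draw $\xi_i$ from $\mu_i$ and replace $\mu_i$ by the point mass at $\xi_i$.

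### 4.2. Passing Errors to Units of Lower Leverage

Let $w_i\in\mathbb R^d$ be the rows of a matrix whose columns are an orthonormal basis for the range of $H$. Then

$$\sum_iw_iw_i^\top=I_d,\qquad\|w_i\|^2=h_i,\qquad\Big\|\sum_iy_iw_i\Big\|=\|Hy\|\le\|y\|.\tag{2}$$

For $n=0,\dots,\bar n=\lfloor\log_2N\rfloor$, put $\lambda_n=2^{-n}$ and $\mathcal C_n=\{i:\lambda_n/2<h_i\le\lambda_n\}$. These groups partition the units. Write $\mathcal C_{>n}$ and $\mathcal C_{\le n}$ for the corresponding unions.

Let $\Gamma_n=\sum_{j\in\mathcal C_{>n}}w_jw_j^\top$, and let $\Pi_n$ project onto its eigenspaces with eigenvalue below $1/2$. Let $K_n$ be zero on the range of $\Pi_n$ and the inverse of $\Gamma_n$ on the orthogonal complement. For $i\in\mathcal C_n$ and $j\in\mathcal C_{>n}$, put

$$c_{ji}=w_j^\top K_nw_i,\qquad \kappa_{jn}=\tfrac1{10}\sqrt{h_j/\lambda_n}.$$

Given a function $\phi$ with $\phi(0)=\phi(1)=0$, define its *smoothing* $\phi^\flat$ with mesh $\lambda_n$ and slope $\kappa$ as follows. On the grid of multiples $g$ of $\lambda_n$ in $[0,1]$, take the truncated Lipschitz envelope

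$$\phi^\flat(g)=\max\Big\{\min_{g'}\big[\phi(g')+\kappa|g-g'|\big],\;-\kappa\min(g,1-g)\Big\},\tag{3}$$

where $g'$ ranges over the same grid. Between grid points, interpolate linearly. The function $\phi^\flat$ is $\kappa$-Lipschitz and vanishes at $0$ and $1$.

**Algorithm 2: Balanced ranks**

*Inputs:* The vectors $w_i$ and a finite set of levels $\mathcal S$. For Theorem 1, the levels are $t/T$.

Add to $\mathcal S$ all multiples of $\lambda_{\bar n}$ in $[0,1]$. Then, for $n=0,\dots,\bar n$:

1. For $i\in\mathcal C_n$, put $p_i(s)=s-\sum_{n'<n}\psi_{in'}(s)$.
2. Run Algorithm 1 on $\mathcal C_n$, with these $p_i$ and the vectors $\Pi_nw_i$, independently $1+2^n$ times. Call the outputs $\xi^{(0)},\dots,\xi^{(2^n)}$, and assign the ranks $\xi_i=\xi_i^{(0)}$.
3. For $j\in\mathcal C_{>n}$, put
$$\phi_{jn}^{(a)}(s)=\sum_{i\in\mathcal C_n}c_{ji}\big(\mathbb 1\{\xi_i^{(a)}\le s\}-p_i(s)\big),\qquad \psi_{jn}=\big(\phi_{jn}^{(0)}\big)^\flat-\lambda_n\sum_{a=1}^{2^n}\big(\phi_{jn}^{(a)}\big)^\flat,$$
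where the smoothing has mesh $\lambda_n$ and slope $\kappa_{jn}$.

The extra runs serve only to give $\psi_{jn}$ mean zero. This makes the errors from different groups orthogonal.

Each $\psi_{jn}$ is $2\kappa_{jn}$-Lipschitz, and $\sum_n2\kappa_{jn}\le\frac15\sum_{q\ge1}2^{-q/2}<\frac12$. Hence $p_i(0)=0$, $p_i(1)=1$, and

$$\tfrac12(s'-s)\le p_i(s')-p_i(s)\le\tfrac32(s'-s)\qquad(s<s').\tag{4}$$

Every call to Algorithm 1 therefore has a valid input.

## 5. Concluding Remarks

The $1+O(1/N^2)$ guarantee for staggered rollouts does not require discrete covariates. In the worst case, the cost of assigning whole units to dates is the mean squared leverage, up to an absolute constant.

**Managerial implications.** Covariates need not be coarsened into strata, and a few unusual units need not be excluded. The loss of any proposed design can be computed before the experiment, and it certifies how close the design is to optimal.

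**Future directions.** Our proof gives a very large value of $C$, so Theorem 1 is a statement about rates. The bound with small constants is Proposition 2. The best value of $C$ is at least 1 by Theorem 2, and we do not know whether $\mathcal L(Z^*)\le\Delta$ always holds when $T\ge3$. We have also not determined how the constant in Theorem 4(b) must grow with $T$.

## Appendix A: The Loss of a Design

*Proof of Lemma 1.* The errors are uncorrelated across periods, with covariance $\sigma^2(I+UU^\top)$ within each period. Put $\tilde X=[\mathbf 1,X]$, and define the symmetric matrix $W$ by

$$y^\top Wy=\min_b\,(y-\tilde Xb)^\top(I+UU^\top)^{-1}(y-\tilde Xb)=\min_{b,c}\big\{\|y-\tilde Xb-Uc\|^2+\|c\|^2\big\}.$$

The second expression shows that $I-H\preceq W\preceq I-H_X$. In particular, $W\mathbf 1=0$.

The information $\mathcal I(Z)$ is the weighted residual sum of squares of $Z$ on the nuisance regressors. Let $z_t$ denote column $t$ of $Z$. Minimizing first over the coefficients of each period and then over the unit effects gives

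$$\mathcal I(Z)=\min_\alpha\sum_t(z_t-\alpha)^\top W(z_t-\alpha)=\operatorname{tr}(PZ^\top WZ)=\operatorname{tr}(R^\top WR).\tag{5}$$

The entry $z_{it}-\omega_t$ equals $-2t/T$ before unit $i$ starts, and $-2(t-T)/T$ from then on. So the entries of each row of $Z-\mathbf 1\omega^\top$ are $-2/T$ times $T$ consecutive integers, in some order. Each row of $R$ therefore has squared norm

$$\frac4{T^2}\cdot\frac{T(T^2-1)}{12}=\frac{\mathcal I_0}{N}.$$

It follows that $\mathcal I_0\mathcal L(Z)=\operatorname{tr}(R^\top(I-W)R)$. This proves the first claim, because $0\preceq I-W\preceq H$, and $I-W=H$ when $k=0$.

For a design obtained from ranks, $z_t-\omega_t\mathbf 1=2D(t/T)$ and $D(1)=0$. Since $P$ is a projection, $\|HR\|_F^2\le4\sum_{t<T}\|HD(t/T)\|^2$. Now (1) follows from $\mathcal I_0\ge N(T-1)/3$. ∎

## Appendix B: Analysis of Algorithm 1

**Lemma 2.** *Let $w_i$, $i\in F$, be vectors, and let $V=\{y\in\mathbb R^F:\sum_iy_iw_i=0\}$. Suppose that no nonzero $\Sigma\succeq0$ with range in $V$ satisfies $\Sigma\preceq2\operatorname{diag}\Sigma$. Then $|A|\le2\operatorname{rank}(A)$ for all $A\subseteq F$, where $\operatorname{rank}(A)$ is the rank of $\{w_i:i\in A\}$.*

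*Proof.* The claim is clear if $V=0$. Otherwise, consider the matrices $2\operatorname{diag}\Sigma-\Sigma$, where $\Sigma\succeq0$ has trace 1 and range in $V$. They form a compact convex set disjoint from the positive semidefinite cone. Separation gives $Q\succeq0$ with

$$y^\top Qy>2y^\top(\operatorname{diag}Q)y\qquad\text{for all nonzero }y\in V.$$

By compactness, we may add a small multiple of $I$ to $Q$ and assume $\operatorname{diag}Q\succ0$.

The principal submatrix on $A$ of $(\operatorname{diag}Q)^{-1/2}Q(\operatorname{diag}Q)^{-1/2}$ is positive semidefinite and has trace $|A|$. The vectors of $V$ supported on $A$ form a space of dimension $|A|-\operatorname{rank}(A)$. So this submatrix has at least that many eigenvalues above 2, and $2(|A|-\operatorname{rank}(A))\le|A|$. ∎

**Lemma 3.** *Algorithm 1 makes at most $N^2/4+2N$ moves per level in expectation. Its output satisfies $\Pr(\xi_i\le s)=p_i(s)$ for $s\in\mathcal S$, and has the following properties.*

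*(a) For all real functions $f_i$, $\operatorname{Var}\sum_if_i(\xi_i)\le2\sum_i\operatorname{Var}f_i(\xi_i)$.*

*(b) For every interval $J$ and all numbers $|\gamma_i|\le1/18$,*

$$\mathbb E\exp\Big(\sum_i\gamma_i\big(\mathbb 1\{\xi_i\in J\}-\Pr(\xi_i\in J)\big)\Big)\le\exp\Big(18\sum_i\gamma_i^2\Pr(\xi_i\in J)\Big).$$

*(c) Let $\Lambda$ be the largest value of $\sum_{i\in B}\|w_i\|^2$ over sets $B$ whose vectors are linearly independent. For $s\in\mathcal S\cap(0,1)$,*

$$\mathbb E\Big\|\sum_iw_i\big(\mathbb 1\{\xi_i\le s\}-p_i(s)\big)\Big\|^2\le\Lambda+2\sum_i\|w_i\|^2\frac{(p_i(s)-s)^2}{1-p_i(s)}.$$

*Proof.* In a move, either $\|y\|_1=1$, so that $\|y\|^2\ge1/N$, or one of the two signs removes a unit from $F$. Hence $N\sum_ix_i(1-x_i)+2|F|$ falls by at least 1 in expectation. This bounds the number of moves.

Given the past, $y$ has mean zero and covariance a positive multiple of $\Sigma$. Put $q_i=\int f_i\,d\mu_i$. A move changes $q_i$ by $y_i$ times the difference between the conditional means of $f_i$ on $[0,s]$ and on $(s,1]$. That difference is determined before the move. A draw in step 3 changes only one $q_i$. So $q$ is a bounded martingale, and each increment $\zeta$ satisfies, conditionally on the past,

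$$\mathbb E\Big\|\sum_ib_i\zeta_i\Big\|^2\le2\sum_i\|b_i\|^2\,\mathbb E\zeta_i^2\tag{6}$$

for all vectors $b_i$ determined by the past. When the $b_i$ are deterministic, orthogonality of increments extends (6) to the total change of $q$ between two stopping times. This proves the claim about marginals, and part (a).

*Part (b).* Take $f_i=\mathbb 1_J$, so that $q_i\in[0,1]$ and $\|\zeta\|_1\le1$. Put

$$\Psi=\sum_i\gamma_iq_i+18\sum_i\gamma_i^2q_i(1-q_i).$$

Its increment is $A_1-18A_2$, where

$$A_1=\sum_i\gamma_i\big(1+18\gamma_i(1-2q_i)\big)\zeta_i,\qquad A_2=\sum_i\gamma_i^2\zeta_i^2 .$$

We have $|A_1|\le1/9$ and $0\le A_2\le18^{-2}$, so $(A_1-18A_2)^2\le2A_1^2+2A_2$. Conditionally on the past, $\mathbb EA_1=0$, and $\mathbb EA_1^2\le8\mathbb EA_2$ by (6). Since $e^u\le1+u+u^2$ for $u\le1$,

$$\mathbb E\,e^{A_1-18A_2}\le1+(-18+16+2)\,\mathbb EA_2=1 .$$

Thus $e^\Psi$ is a bounded supermartingale. At the end $q_i=\mathbb 1\{\xi_i\in J\}$, and (b) follows.

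*Part (c).* While level $s$ is being processed, the restriction of $\mu_i$ to $(s,1]$ is a multiple $m_i$ of its initial value. Hence $1-x_i=m_i(1-p_i(s))$. Initially $m_i=1$. Passing to the next level leaves $m_i$ unchanged, and a move changes it by $-y_i/(1-p_i(s))$. The constraint on the range of $\Sigma$ therefore keeps $\sum_i(1-m_i)w_i=0$.

Now let $x$, $m$ and $F$ denote the values when level $s$ is finished. Subtracting $(1-s)\sum_i(1-m_i)w_i=0$ in the second step below, we obtain

$$\sum_iw_i(x_i-p_i(s))=\sum_iw_i(1-p_i(s))(1-m_i)=\sum_iw_i\,\frac{s-p_i(s)}{1-p_i(s)}\,(x_i-p_i(s)).$$

The variable $x_i\in[0,1]$ has mean $p_i(s)$, so its variance is at most $1-p_i(s)$. Apply (6), with $f_i=\mathbb 1_{[0,s]}$, from the start to the end of level $s$. It bounds the mean square of the displayed vector by the second term in (c).

The remaining error, $\sum_iw_i(\mathbb 1\{\xi_i\le s\}-x_i)$, is orthogonal to this vector in $L^2$. By (6), its mean square is at most

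$$2\,\mathbb E\sum_{i\in F}\|w_i\|^2x_i(1-x_i)\le\tfrac12\,\mathbb E\sum_{i\in F}\|w_i\|^2 .$$

Rescaling vectors does not change ranks, so Lemma 2 applies to $F$. Put $F_u=\{i\in F:\|w_i\|^2>u\}$. Choose a basis $B$ of $F$ greedily, in decreasing order of norm, so that $|B\cap F_u|=\operatorname{rank}(F_u)$. Then

$$\sum_{i\in F}\|w_i\|^2=\int_0^\infty|F_u|\,du\le2\int_0^\infty|B\cap F_u|\,du\le2\Lambda .\qquad∎$$

## Appendix C: Analysis of Algorithm 2

Put $\rho_{jn}=\sum_{i\in\mathcal C_n}c_{ji}^2$ for $j\in\mathcal C_{>n}$. We have $\Gamma_nK_n=I-\Pi_n$, $K_n\Gamma_nK_n=K_n$ and $\|K_n\|\le2$. Together with (2), these give, for $i\in\mathcal C_n$,

$$\sum_{j\in\mathcal C_{>n}}c_{ji}w_j=(I-\Pi_n)w_i,\qquad\sum_{j\in\mathcal C_{>n}}c_{ji}^2\le2h_i,\qquad|c_{ji}|\le2\sqrt{h_j\lambda_n},\qquad\rho_{jn}\le4h_j.\tag{7}$$

Since $\lambda_n<2h_i$ on $\mathcal C_n$, the second relation implies

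$$\sum_n\sum_{j\in\mathcal C_{>n}}\lambda_n\rho_{jn}\le4\sum_ih_i^2.\tag{8}$$

The matrix $I-\Gamma_n$ is positive semidefinite with trace $\sum_{i\in\mathcal C_{\le n}}h_i$, and it exceeds $1/2$ on the range of $\Pi_n$. Summing a geometric series for each unit, we get

$$\sum_n\lambda_n\operatorname{rank}\Pi_n\le2\sum_n\lambda_n\sum_{i\in\mathcal C_{\le n}}h_i\le8\sum_ih_i^2.\tag{9}$$

Write $\phi_{jn}=\phi_{jn}^{(0)}$, and let $\mathbb E_n$ denote expectation given all rounds before round $n$. The runs in round $n$ are conditionally independent and identically distributed. Hence $\mathbb E_n\phi_{jn}(s)=\mathbb E_n\psi_{jn}(s)=0$.

**Lemma 4 (Cost of Smoothing).** *There is an absolute constant $C_1$ such that, for all $j\in\mathcal C_{>n}$ and $s\in\mathcal S$,*

$$\mathbb E_n\big(\phi_{jn}(s)-\psi_{jn}(s)\big)^2\le C_1\rho_{jn}\lambda_n,\qquad\mathbb E_n\psi_{jn}(s)^2\le C_1\rho_{jn}(1-s).$$

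*Proof.* Drop the indices $j$ and $n$, including on $\mathbb E_n$. Put $b=\sqrt{h_j\lambda}$ and $\nu=\rho\lambda/b^2$. Then $\kappa\lambda=b/10$, and (7) gives $|c_{ji}|\le2b$ and $\nu\le4$. By Lemma 3(a) and (4),

$$\mathbb E\big(\phi(s')-\phi(s)\big)^2\le3\rho|s'-s|\qquad(s,s'\in\mathcal S).\tag{10}$$

*Step 1: increments rarely exceed the slope.* Let $g,g'$ be grid points at distance $q\lambda$, with $q\ge1$. Put $Y=\phi(g)-\phi(g')$ and $\gamma=1/2160$. Apply Lemma 3(b) with coefficients $\pm\gamma c_{ji}/b$, and use (4). Since $27\gamma^2\nu\le\gamma/20$,

$$\mathbb E\cosh(\gamma Y/b)-1\le e^{27\gamma^2\nu q}-1\le27\gamma^2\nu q\,e^{\gamma q/20}.$$

For $x\ge a\ge0$, we have $\sinh(x/2)\ge e^{a/2}\sinh((x-a)/2)\ge e^{a/2}(x-a)/2$. Hence $(|x|-a)_+^2\le2e^{-a}(\cosh x-1)$ for all real $x$. Taking $x=\gamma Y/b$ and $a=\gamma q/10$ gives

$$\mathbb E\big(|Y|-\kappa q\lambda\big)_+^2\le54\,\rho\lambda\,q\,e^{-\gamma q/20}.\tag{11}$$

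*Step 2: the smoothing is close on the grid.* Put

$$\chi(g)=\max_{g'}\big(|\phi(g)-\phi(g')|-\kappa|g-g'|\big)_+ .$$

The inner minimum in (3) lies between $\phi(g)-\chi(g)$ and $\phi(g)$. Taking $g'\in\{0,1\}$ shows that $-\kappa\min(g,1-g)\le\phi(g)+\chi(g)$. So $|\phi^\flat(g)-\phi(g)|\le\chi(g)$. At most two grid points lie at each distance from $g$, so summing (11) yields

$$\mathbb E\big(\phi(g)-\phi^\flat(g)\big)^2\le C_2\rho\lambda,\qquad C_2=108\sum_{q\ge1}qe^{-\gamma q/20}.$$

*Step 3: all levels.* Put $C_3=6+2C_2$. If $g$ is a grid point with $|s-g|\le\lambda$, then (10) and Step 2 give $\mathbb E(\phi(s)-\phi^\flat(g))^2\le C_3\rho\lambda$. If $g<1$, then $\lambda\le1-g$. Since $\phi(1)=0$, the same two bounds give $\mathbb E\phi^\flat(g)^2\le C_3\rho(1-g)$, which also holds at $g=1$. The value $\phi^\flat(s)$ interpolates the two neighboring grid values, so convexity gives

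$$\mathbb E\big(\phi(s)-\phi^\flat(s)\big)^2\le C_3\rho\lambda,\qquad\mathbb E\phi^\flat(s)^2\le C_3\rho(1-s).$$

*Step 4: centering.* Both $\phi-\psi$ and $\psi$ have mean zero. By independence of the runs, at each level $s$,

$$\mathbb E(\phi-\psi)^2=\operatorname{Var}(\phi-\phi^\flat)+\lambda\operatorname{Var}\phi^\flat,\qquad\mathbb E\psi^2=(1+\lambda)\operatorname{Var}\phi^\flat .$$

The lemma follows with $C_1=2C_3$. ∎

*Proof of Proposition 1.* Each $\psi_{in}$ has mean zero, so $\Pr(\xi_i\le s)=\mathbb E\,p_i(s)=s$. Since $D(0)=D(1)=0$, fix $s\in\mathcal S\cap(0,1)$. Put $\eta_i=\mathbb 1\{\xi_i\le s\}-p_i(s)$. By the definition of $p_i$,

$$\sum_iw_iD_i(s)=\sum_iw_i\eta_i-\sum_n\sum_{j\in\mathcal C_{>n}}w_j\psi_{jn}(s).$$

By the first relation in (7), $\sum_{j\in\mathcal C_{>n}}w_j\phi_{jn}(s)=\sum_{i\in\mathcal C_n}(I-\Pi_n)w_i\eta_i$. Therefore $\sum_iw_iD_i(s)=E_1+E_2$, where

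$$E_1=\sum_n\sum_{i\in\mathcal C_n}\Pi_nw_i\eta_i,\qquad E_2=\sum_jw_j\sum_{n:\,j\in\mathcal C_{>n}}\big(\phi_{jn}(s)-\psi_{jn}(s)\big).$$

In both expressions, the terms indexed by $n$ are martingale differences.

For $E_2$, use (2), then orthogonality, then Lemma 4 and (8):

$$\mathbb E\|E_2\|^2\le\sum_n\sum_{j\in\mathcal C_{>n}}\mathbb E\big(\phi_{jn}(s)-\psi_{jn}(s)\big)^2\le4C_1\sum_ih_i^2 .$$

For $E_1$, apply Lemma 3(c) conditionally in each round. In round $n$ we have $\Lambda\le\lambda_n\operatorname{rank}\Pi_n$, and (4) gives $1-p_j(s)\ge(1-s)/2$. Thus

$$\mathbb E\|E_1\|^2\le\sum_n\lambda_n\operatorname{rank}\Pi_n+\frac4{1-s}\sum_jh_j\,\mathbb E(p_j(s)-s)^2 .$$

By orthogonality and Lemma 4, $\mathbb E(p_j(s)-s)^2\le C_1(1-s)\sum_{n:\,j\in\mathcal C_{>n}}\rho_{jn}$. Since $h_j\le\lambda_n$ for $j\in\mathcal C_{>n}$, inequalities (8) and (9) give

$$\mathbb E\|E_1\|^2\le(8+16C_1)\sum_ih_i^2 .$$

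Finally, $\|HD(s)\|^2=\|E_1+E_2\|^2$ by (2). The proposition holds with $C_0=16+40C_1$. ∎

*Proof of Theorem 1.* Lemma 1 and Proposition 1 give the treatment probabilities and the bound on the expected loss, with $C=12C_0$. Algorithm 2 calls Algorithm 1 $O(N)$ times, on at most $N+T+1$ levels, so it is efficient by Lemma 3. Since $\mathcal L\ge0$, Markov's inequality gives $\mathcal L(Z)\le2C\Delta$ with probability at least $1/2$. This event can be checked using (5), and it implies the variance bound. ∎

*Proof of Corollary 1.* Put $\hat\Omega=N^{-1}\sum_ix_ix_i^\top$. Almost surely $\hat\Omega\to\Omega$, and for large $N$ we have $N^2\Delta=N^{-1}\sum_i(x_i^\top\hat\Omega^{-1}x_i)^2$. The strong law of large numbers, applied to the fourth moments, gives the limit. ∎

## Appendix D: Lower Bounds and Unknown Latent Covariates

*Proof of Theorem 2.* Let $n_{gt}$ be the number of treated units in stratum $g$ in period $t$. By Lemma 1,

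$$\mathcal I_0\mathcal L(Z)=\sum_g\frac4{N_g}\min_{c\in\mathbb R}\sum_{t=1}^T\big(n_{gt}-N_gt/T-c\big)^2 .$$

Fix $g$, and put $q=T/\gcd(N_g,T)$. The numbers $n_{gt}-N_gt/T$ are multiples of $1/q$, and each of their $q$ residues modulo 1 occurs $T/q$ times.

For any $c$, each residue class has a point closest to $c$ in $[c-\frac12,c+\frac12)$. These points are $q$ consecutive multiples of $1/q$. Their mean squared distance from $c$ is at least their variance, $(1-q^{-2})/12$. So the inner sum is at least $T(1-q^{-2})/12$.

The choice $n_{gt}=\lfloor N_gt/T\rfloor$ attains this bound, and dividing by $\mathcal I_0$ gives the formula. Finally, $h_i=1/N_g$ in stratum $g$, so $\sum_ih_i^2=\sum_g1/N_g$. ∎

*Proof of Theorem 3.* We use Lemma 3.2 of Spielman and Zhang (2022), which builds on Guruswami (2004). An instance consists of $m$ four-element subsets of $n$ variables, with each variable in at most three sets. There is a constant $\gamma_0>0$ for which it is NP-hard to distinguish two cases:

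- **Yes:** some assignment of signs to the variables sums to zero on every set.
- **No:** every assignment has a nonzero sum on at least $\gamma_0m$ sets.

We may assume that $n\le4m$ and that $m$ is large. Put $q=4m^{\lceil1/\delta\rceil}$, and create units with covariates in $\mathbb R^m$ as follows.

- For each variable, create one unit whose covariate is its incidence vector, and one unit whose covariate is zero.
- For each set $j$, create $q/2$ units with covariate $3e_j$ and $q/2$ units with covariate $-3e_j$, where $e_j$ is the $j$th coordinate vector.

The units of the second kind alone contribute $\operatorname{diag}(mq,9qI_m)$ to the Gram matrix of $[\mathbf 1,X]$. Hence $d=m+1$ and $h_i\le2/q$, which gives $\sum_ih_i^2\le4m/q$. Since $mq\le N\le3mq$, we have $d\le N^\delta$ and $\Delta\le12d^2/N^2$. The incidence matrix has row sums at most 3 and column sums 4, so $\|X\|^2\le9q+12\le12q$.

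With $T=2$, put $\epsilon_i=1$ if unit $i$ starts in period 2, and $\epsilon_i=-1$ otherwise. Row $i$ of $R$ is $\epsilon_i(-\frac12,\frac12)$, so $\mathcal L(Z)=\|H\epsilon\|^2/N$.

In the Yes case, give each incidence unit the sign of its variable, and give the accompanying zero unit the opposite sign. Split each block of $q/2$ identical units evenly. Then $H\epsilon=0$, so $\mathcal L(Z^*)=0$.

In the No case, consider any $\epsilon$. The units of the second kind contribute a multiple of 6 to each coordinate of $X^\top\epsilon$. In at least $\gamma_0m$ coordinates, the incidence units contribute $\pm2$ or $\pm4$. Therefore

$$\mathcal L(Z)\ge\frac{\|X^\top\epsilon\|^2}{N\|X\|^2}\ge\frac{4\gamma_0m}{12qN}\ge\frac{\gamma_0}{12}\Delta .$$

Take $c=\gamma_0/12$. In the Yes case, a design with variance ratio at most $1+c\Delta$ has $\mathcal L(Z)<c\Delta$. In the No case, no design does. This inequality can be checked in rational arithmetic, so the supposed algorithm would place an NP-hard problem in RP. ∎

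*Proof of Proposition 2.* By Lemma 1, $\mathcal I_0\mathcal L(Z)\le\|H_XR\|_F^2+\|(H-H_X)R\|_F^2$. Inequality (1) holds with $H_X$ in place of $H$. Together with Lemma 3(c), it bounds the expectation of the first term by $12\Lambda_X\mathcal I_0/N$.

The matrix $H-H_X$ is a projection of rank at most $k$. Row $i$ of $R$ is a mean-zero function of $\xi_i$ with squared norm $\mathcal I_0/N$. So Lemma 3(a) gives $\mathbb E\|e^\top R\|^2\le2\mathcal I_0/N$ for each unit vector $e$. The second term therefore has expectation at most $2k\mathcal I_0/N$.

For the converse, take $U=bQ$, where the columns of $Q$ are an orthonormal basis of a uniformly random $k$-dimensional subspace of $\ker H_X$. Then $W=I-H_X-\frac{b^2}{1+b^2}QQ^\top$, and

$$\mathbb E\,W=\Big(1-\frac{b^2}{1+b^2}\cdot\frac{k}{N-\operatorname{rank}H_X}\Big)(I-H_X).$$

By (5) and $\|R\|_F^2=\mathcal I_0$, every fixed design has expected loss at least $\frac{b^2}{1+b^2}\cdot\frac kN$. Average over the design and let $b\to\infty$. ∎

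## Appendix E: Carryover Effects

*Proof of Theorem 4.* Let $a_i$ be the starting date of unit $i$, and let $\hat\pi$ be the empirical distribution of these dates. The argument for (5) gives $M(Z)=\sum_{i,j}W_{ij}B_{a_i}^\top B_{a_j}$. Since $W\preceq I-\mathbf 1\mathbf 1^\top/N$, every design satisfies

$$M(Z)\preceq N\bar M(\hat\pi).\tag{12}$$

Put $A_a=(B_a-\bar B)^\top(B_a-\bar B)$, with $\bar B$ computed under $\pi$. Since $W\mathbf 1=0$,

$$\frac{M(Z)}N=\bar M(\pi)+E-Q,$$

where

$$E=\sum_a(\hat\pi_a-\pi_a)A_a,\qquad Q=\frac1N\sum_{i,j}(I-W)_{ij}(B_{a_i}-\bar B)^\top(B_{a_j}-\bar B)\succeq0 .$$

For our design, each $a_i$ has law $\pi$, so $\mathbb E\,E=0$. Using $I-W\preceq H$, dropping the centering over time, and applying Proposition 1, we get

$$\mathbb E\operatorname{tr}Q\le\frac4N\sum_{j=0}^\ell\sum_{t=\ell+1}^T\mathbb E\|HD(s_{t-j})\|^2\le4(\ell+1)mC_0\Delta.\tag{13}$$

*Part (a).* Let $\pi^0$ be uniform on $\{1,\dots,T\}$. Each diagonal entry of $\bar M(\pi^0)$ equals

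$$\frac4T\sum_{j=1}^{m-1}\frac{j(m-j)}m-\frac{m(m^2-1)}{3T^2}=\frac{m^2-1}{3T}\Big(2-\frac mT\Big)\ge\frac{m^2}{4T}.$$

Hence $\operatorname{tr}\bar M(\pi)\ge(\ell+1)m^2/(4T)$, and (13) gives

$$\mathbb E\operatorname{tr}M(Z)\ge(1-16C_0\Delta T/m)\,N\operatorname{tr}\bar M(\pi).$$

By (12), $N\operatorname{tr}\bar M(\pi)\ge\max_{Z'}\operatorname{tr}M(Z')$. This proves (a), which is trivial when the factor is negative.

*Part (b).* We first check that $\bar M(\pi^0)\succ0$. If $c^\top\bar M(\pi^0)c=0$ for $c=(c_0,\dots,c_\ell)$, then $B_ac=B_1c=0$ for all $a\le T$. For $2\le a\le\ell+2$, the first two entries of $B_ac$ differ by $2c_{\ell+2-a}$, so $c=0$. It follows that $\|\bar M(\pi)^{-1}\|\le\operatorname{tr}\bar M(\pi^0)^{-1}$ is bounded in terms of $T$.

The distribution $\hat\pi$ is supported within the support of $\pi$. So $\pi+u(\hat\pi-\pi)$ is a distribution for all small $u$ of either sign. The derivative of $\bar M$ along this line at $u=0$ is $E$. Optimality of $\pi$ therefore gives $\operatorname{tr}(\bar M(\pi)^{-2}E)=0$.

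The partial sums of $\hat\pi-\pi$ are $\mathbf 1^\top D(s_t)/N$, and $(\mathbf 1^\top D(s))^2\le N\|HD(s)\|^2$. Proposition 1 thus gives $\mathbb E\|E\|^2=O_T(\Delta)$. By (13) and Markov's inequality, $\|E\|^2+\|Q\|=O_T(\Delta)$ with probability at least $1/2$.

On that event, if $\Delta$ is small enough in terms of $T$, expanding the inverse gives

$$\operatorname{tr}\big(M(Z)/N\big)^{-1}=\operatorname{tr}\bar M(\pi)^{-1}-\operatorname{tr}\big(\bar M(\pi)^{-2}E\big)+O_T(\Delta)=\big(1+O_T(\Delta)\big)\operatorname{tr}\bar M(\pi)^{-1}.$$

By (12), $N^{-1}\operatorname{tr}\bar M(\pi)^{-1}\le\min_{Z'}\operatorname{tr}M(Z')^{-1}$, which completes the proof. ∎
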